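# Coupled Runs of Shallow Neural Networks Separate with Distance, Not Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-vacuous PAC-Bayes bounds for shallow networks are tightest when a second training run, on part of the data, ends close to the first. Biggs and Guedj (2022) asked when and why this happens. Outside the kernel regime, the general estimates grow exponentially with training time. For wide single-hidden-layer erf networks with normalised inputs and a fixed output layer, we replace time by the length Λ of the training path, measured by the fastest neuron. For every set of m examples, in every dimension, and over polynomially long training, the effect of removing examples or neurons is amplified by at most exp(O((1+Λ)√log m)). Neurons can therefore move by order one while training remains as stable as on a convex problem, up to a factor m^{o(1)}. We show that this exponent is optimal, and that stability can fail once Λ reaches order √log m.

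## 1. Introduction

Two runs of gradient descent that share an initialisation but see different data often end close together in weight space. Dziugaite et al. (2021) used this observation to build PAC-Bayesian priors, by repeating a run on a prefix of the sample. Biggs and Guedj (2022) combined such *coupled* priors with a majority-vote representation of erf networks, and obtained non-vacuous bounds for deterministic networks. They proposed that this stability is what distinguishes an easy learning problem from a pathological one, and left its cause open.

Existing theory explains little of it. After training for time $T$ on a smooth convex loss, removing one of $m$ examples moves the weights by $O(T/m)$. Without convexity the general estimate is $e^{O(T)}/m$, which says nothing beyond logarithmic time. The known improvements need the kernel regime, a rapidly vanishing loss, or assumptions on the curvature met during training.

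We show that a wide erf network cannot amplify small changes unless its neurons travel far. A neuron is sensitive to perturbations when it lingers near a saddle. A wide network has other neurons all around that saddle, and those must be moving. The main work is to prove, in any dimension, that training cannot first clear these neighbours away.

**Setting.** Let $(x_i,y_i)_{i\le m}$ be any data set with unit vectors $x_i\in\mathbb R^d$, listed in uniformly random order. An i.i.d. sample has this form, conditionally on its values. We study the single hidden erf layer (SHEL) network in mean-field scaling,
$$F_U(x)=\frac{\alpha}{K}\sum_{k=1}^K v_k\operatorname{erf}(\beta\,u_k\cdot x),$$
with fixed signs $v_k$. The rows $u_k$ are initialised i.i.d. from $\gamma=N(0,I_d)$, independently of the data. Since erf is odd, we absorb the signs and take $v_k=1$.

The loss $\ell(f,y)$ is convex in $f$. Its derivative $\ell'$ extends holomorphically to $|\operatorname{Im}f|<1$ with $|\ell'|\le1$, so $0\le\ell''\le1$ on the real line. Binary cross-entropy qualifies, as does the linear loss $-yf$ for $|y|\le1$.

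Write $\psi(s)=\frac{2\beta}{\sqrt\pi}e^{-\beta^2s^2}$. Gradient flow, with the usual mean-field learning rate $K/\alpha$, is
$$\dot u_k=b_t(u_k),\qquad b_t(u)=-\frac1m\sum_{i=1}^m r_i(t)\,\psi(u\cdot x_i)\,x_i,\qquad r_i(t)=\ell'\big(F_{U(t)}(x_i),y_i\big).\tag{1}$$
We compare $U$ with a network $W$ of width $K'\le K$ through
$$\operatorname{dist}(U,W)^2=\frac1{K'}\sum_{k\le K'}\|u_k-w_k\|^2 .$$

Throughout, $m$ is large enough in terms of $\alpha$ and $\beta$, $1\le T\le m$, and $m\le K\le\exp(\log^3m)$. The constants $C,c>0$ depend only on $\alpha$ and $\beta$. Matrix norms are operator norms unless stated otherwise.

**Overview of our contributions.** For a run $W$ on the first $n$ examples, we prove a bound of the approximate form
$$\operatorname{dist}(U(T),W(T))\le e^{C(1+\Lambda)\sqrt{\log m}}\;T\sqrt{\frac1n-\frac1m},$$
valid for $T$ up to a power of $m$. The path length $\Lambda$ is read off from the weights of the first run. When it is bounded, polynomial width suffices. Nothing is assumed about the dimension, the labels, the margin, the Hessian or the decay of the loss.

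The same theorem covers the removal of neurons and the noise of stochastic gradient descent (SGD). We also construct data on which the amplification is $e^{c\Lambda\sqrt{\log m}}$, which matches the bound.

**Outline.** Section 2 reviews earlier work. Section 3 states the stability theorem, and Section 4 gives the geometric results behind it. Section 5 contains the lower bounds and Section 6 a discussion. All proofs are in Appendix A.

## 2. Background and Related Work

**Coupled Priors.** In the binary bound of Biggs and Guedj (2022, Theorem 3.2), the hidden layer contributes $\beta^2\operatorname{dist}(U,W)^2$ to the divergence per voter, where $W$ centres the prior. If $W$ is the initialisation, this is of order one whenever typical neurons move by order one. Following Dziugaite et al. (2021), they instead train $W$ on 60% of the sample and measure the distance. Closeness of runs is also studied empirically through linear mode connectivity (Frankle et al., 2020).

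**Algorithmic Stability.** The convex and non-convex estimates quoted above follow from the analysis of Hardt et al. (2016). Richards and Rabbat (2021) replace the exponent by the accumulated negative curvature. Richards and Kuzborskij (2021) and Lei et al. (2022) make that curvature small for shallow networks through the $K^{-1/2}$ output scaling. There, individual neurons barely move at large width. Taheri and Thrampoulidis (2024) reduce the width needed when the training loss can be driven to zero. Our last step is a Grönwall argument of the same family. What is new is the bound on the curvature.

**Mean-Field Limits.** In the scaling (1), the standard comparison estimates are exponential in time (Mei et al., 2019). Glasgow et al. (2025) go beyond logarithmic time under conditions on each neuron's local Hessian, which they verify for certain single-index models. Glasgow and Bruna (2026) compare network outputs uniformly in time, using the convergence rate of the mean-field dynamics. Examples that require exponential width appear in arXiv:2612.44103.

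**Tools.** Harmonic potentials for neurons were used by Panigrahy et al. (2018), for specially chosen activations and Gaussian inputs. Clerico et al. (2025) track densities along gradient flow to obtain PAC-Bayes bounds. Restricting a polynomial to a random Gaussian circle is a standard device, used by Kane (2011) to bound the surface area of polynomial threshold sets. Eskenazis and Ivanisvili (2020) prove dimension-free Bernstein inequalities in $L^p(\gamma)$. We need versions of these last two results for sets of very small measure.

We also use the following concentration bound.

**Theorem 2.1** (Pinelis, 1994). *A Hilbert-space martingale that starts at zero and has $j$ increments of norm at most one stays within $\sqrt{2j\log(2/\delta)}$ of zero with probability at least $1-\delta$.*

Given $m$ vectors of norm at most one, it follows that the average over a random $n$-subset is within
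$$C\sqrt{(1/n-1/m)\log(2/\delta)}\tag{2}$$
of the full average, with probability at least $1-\delta$. To see this, apply the theorem to the Doob martingale of the sum over the subset or its complement, whichever is smaller.

## 3. Stability of Coupled Runs

**Definition 3.1.** *Path length.* For the flow (1), let
$$\sigma_t(u)=\max\Big\{\|b_t(u)\|,\ \frac{|u\cdot b_t(u)|}{\log m}\Big\},\qquad \bar\sigma_t=\max_{k\le K}\sigma_t(u_k(t)),\qquad \Lambda=\int_0^T\bar\sigma_t\,dt .$$

At a neuron, the first term is its speed. The second is the rate of change of $\frac12\|u_k\|^2$, discounted by $\log m$, and it is redundant while $\|u_k\|\le\log m$. Time spent on a plateau, or with a large residual that the network is not fitting, counts only to the extent that some neuron moves.

The second run uses the first $n$ examples and the first $K'$ initial neurons. Its full-batch update is
$$H_k(W)=-\frac1n\sum_{i\le n}\ell'(F_W(x_i),y_i)\,\psi(w_k\cdot x_i)\,x_i,$$
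where $F_W$ is normalised by $K'$.

**Definition 3.2.** *Accurate run.* A path $W$ is $\zeta$-accurate if, for all $k\le K'$ and $t\le T$,
$$\Big\|w_k(t)-u_k(0)-\int_0^tH_k(W(s))\,ds\Big\|\le\zeta .$$

Gradient flow has $\zeta=0$. For SGD with step $\eta\le1$ and batch size $B$, hold each iterate for time $\eta$. Independent minibatches give, with probability at least $1-1/m$,
$$\zeta\le C\eta+C\sqrt{\eta T\log K/B}.\tag{3}$$
Complete passes through the data, in any order, give $\zeta\le CT\eta n/B$.

**Theorem 3.3.** *Fix $n\le m$ and $K'\le K$. With probability at least $1-3/m$ over the initialisation and the order of the data, the following holds. Suppose that $K\ge m^{C(1+\Lambda)^2}$, and put*
$$\Gamma=\exp\!\big(C(1+\Lambda)\sqrt{\log m}\big),\qquad \varepsilon=\sqrt{\frac1n-\frac1m}+\sqrt{\frac1{K'}-\frac1K}+\zeta+\frac1m .$$
*If $\Gamma\,T^{5/2}\varepsilon\le1$, then every $\zeta$-accurate run satisfies*
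$$\sup_{t\le T}\ \operatorname{dist}(U(t),W(t))\le\Gamma\,T\varepsilon .$$

For bounded $\Lambda$ we have $\Gamma=m^{o(1)}$, and substitution gives the following.

**Corollary 3.4.** *Fix $\Lambda_0$ and $A\ge C(1+\Lambda_0)^2$. Let $K=\lceil m^A\rceil$ and $T\le m^{1/6}$. With probability $1-O(1/m)$, either $\Lambda>\Lambda_0$ or all of the following hold up to time $T$.*

1. *The flow on a 60% prefix stays within $Tm^{-1/2+o(1)}$ of the full flow.*
2. *The flow without the last example stays within $Tm^{-1+o(1)}$ of it.*
3. *The flow of the first $m$ neurons alone stays within $Tm^{-1/2+o(1)}$ of it.*

By part 1, coupling reduces the hidden layer's contribution to the PAC-Bayes divergence to $T^2m^{-1+o(1)}$ per voter. Also $|F_U(x)-F_W(x)|\le C\operatorname{dist}(U,W)$ at equal widths, so the segment joining the two solutions has a vanishing loss barrier. Part 2 is the convex rate, up to $m^{o(1)}$.

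Part 3 shows that the large width is needed only to define $\Lambda$. Two narrower SGD runs, one on the full sample and one on a prefix, both track $U$ under the conditions of Theorem 3.3, and so track each other.

## 4. Why Short Paths Are Stable

Let $X_t(w)$ be the position at time $t$ of a test neuron that starts at $w$ and follows $b_t$. Then $X_t$ is a diffeomorphism of $\mathbb R^d$, and $u_k(t)=X_t(u_k(0))$.

### 4.1. SHEL Training Is Incompressible

**Proposition 4.1.** *For any data and residuals, $\operatorname{div}b_t(u)=-2\beta^2\,u\cdot b_t(u)$. Hence, for every Borel set $A$,*
$$\gamma(X_t(A))=\int_A\exp\!\Big(-\big(\beta^2+\tfrac12\big)\big(\|X_t(w)\|^2-\|w\|^2\big)\Big)\,d\gamma(w).$$

Equivalently, the flow preserves the measure $e^{\beta^2\|u\|^2}du$. This uses both defining features of a SHEL network, the erf activation and the normalised input. Neurons can bunch together only by changing their norms.

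### 4.2. Two Inequalities for Polynomials

Proposition 4.1 does not rule out gaps. A rare set containing no actual neuron could expand until it occupies much of the space. The first lemma limits this, by bounding the boundary of a polynomial superlevel set in terms of its volume.

**Lemma 4.2.** *For a real polynomial $P$ of degree at most $N$ on $\mathbb R^d$ and any $\lambda\ge0$,*
$$\int_{\{|P|>\lambda\}}\frac{\|\nabla P\|}{1+P^2}\,d\gamma\le\sqrt{\pi/2}\;N\,\gamma(|P|>\lambda).$$

The second passes from values to derivatives.

**Lemma 4.3.** *Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $N$, where $N\ge1$. For $M>0$ and $z\ge2$,*
$$\gamma\big(\|\nabla f\|>2NM/z\big)\le2\pi N e^{z^2}\,\gamma(\|f\|>M).$$

### 4.3. Speed Controls Curvature

**Theorem 4.4.** *With probability at least $1-1/m$ over the initialisation, the following holds. If $K\ge m^{C(1+\Lambda)^2}$, then all but a fraction $m^{-10}$ of the neurons satisfy*
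$$\|\nabla b_t(u_k(t))\|\le C\sqrt{\log m}\,\big(\bar\sigma_t+1/m\big)\qquad\text{for all }t\le T .$$

Up to scaling, the Hessian of the training loss is a positive semi-definite matrix plus the diagonal blocks $-\nabla b_t(u_k)$. These blocks are therefore the only source of linear instability. Theorem 4.4 bounds their time integral by $C(1+\Lambda)\sqrt{\log m}$.

## 5. Lower Bounds

**Theorem 5.1.** *For every large $m$ there is a data set in $\mathbb R^{m+2}$, with labels in $[-1,1]$, for which the following holds under the linear loss. Let $m\le K\le\exp(\log^3m)$, and let $W$ be the gradient flow of all $K$ neurons on the first $\lfloor0.6m\rfloor$ examples.*

*(a) For each $\Lambda_0\in[1,\sqrt{\log m}]$ there is $T\le m^{1/25}$ such that, with probability at least $1/3$,*
$$\Lambda\le\Lambda_0\qquad\text{and}\qquad\operatorname{dist}(U(T),W(T))\ge e^{c\Lambda_0\sqrt{\log m}}\;T/\sqrt m .$$

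*(b) There is $T\le m^{1/25}$ such that, with probability at least $1/3$,*
$$\Lambda\le C\sqrt{\log m}\qquad\text{and}\qquad\operatorname{dist}(U(T),W(T))\ge\log^{-2}m .$$

Part (a) shows that $\log\Gamma$ is optimal up to a constant factor. Part (b) locates the threshold. For $K=\lfloor\exp(\log^3m)\rfloor$ and $T\le m^{1/25}$, Theorem 3.3 keeps the two runs polynomially close whenever $\Lambda\le c\sqrt{\log m}$. A constant multiple of that length is enough for this to fail.

In the example, neurons are squeezed onto a line which then becomes unstable. By that time they have forgotten their initialisation, and sampling noise decides on which side they leave.

## 6. Discussion

**What Coupling Measures.** Distance from initialisation and stability are often offered as competing accounts of generalisation. For wide SHEL networks, a strengthened form of the first implies the second. A bounded path length makes the coupled distance polynomially small, even when the distance from initialisation is of order one.

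**Learning Rate and Batch Size.** Biggs and Guedj (2022) found that large steps and small batches pull coupled runs apart. Both enter Theorem 3.3 through (3), mainly as the ratio $\eta/B$. They are amplified by the same factor as the change of sample.

**Limitations.** The theorem is conditional on the observed value of $\Lambda$, and Theorem 5.1 shows that some condition is necessary. That value is measured on gradient flow, at a width whose exponent grows like $(1+\Lambda)^2$. The output layer is fixed and the constants are not optimised, so the result does not numerically cover the experiments of Biggs and Guedj. The lower bound uses the linear loss and real labels. We do not know whether the condition $\Gamma T^{5/2}\varepsilon\le1$ is sharp.

**Other Architectures.** Proposition 4.1 is specific to erf. Extending Theorem 4.4 to GELU, or to a trained output layer, would need another way to control the density of neurons.

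**Summary.** For wide SHEL networks, the worst-case amplification of a change in the sample is $\exp(\Theta(\Lambda\sqrt{\log m}))$ for $1\le\Lambda\le c\sqrt{\log m}$. Coupled runs stay close because the network cannot keep neurons near a saddle without moving the neurons around them.

## A. Proofs

Write $L=\log m$ and $q=\log K$, so that $L\le q\le L^3$. The Gaussian divergence of a field $f$ is $\operatorname{div}_\gamma f=\operatorname{div}f-u\cdot f$.

### Proof of Proposition 4.1

We have $\psi'(s)=-2\beta^2s\psi(s)$ and $\|x_i\|=1$. So each field $\psi(u\cdot x_i)x_i$ satisfies the stated identity, and by linearity so does $b_t$. Thus
$$\operatorname{div}_\gamma b_t=-(1+2\beta^2)\,u\cdot b_t.\tag{4}$$
Liouville's formula gives
$$\gamma(X_t(A))=\int_A\exp\Big(\int_0^t\operatorname{div}_\gamma b_s(X_s(w))\,ds\Big)d\gamma(w).$$
Along a trajectory, $u\cdot b_s=\frac12\frac{d}{ds}\|u\|^2$, which gives the claim. ∎

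### Proof of Lemma 4.2

We first show that a real trigonometric polynomial $g$ of degree $N\ge1$ satisfies
$$\int_A\frac{|g'|}{1+g^2}\,d\theta\le N|A|,\qquad A=\{\theta\in[0,2\pi):|g(\theta)|>\lambda\}.\tag{5}$$

Factor $1+ig(\theta)=c_0e^{-iN\theta}\prod_{j=1}^{2N}(e^{i\theta}-z_j)$. No $z_j$ lies on the unit circle. Let $a_j$ be whichever of $z_j$ and $1/\bar z_j$ lies inside it, and let $\Pi_a(\theta)=(1-|a|^2)/|e^{i\theta}-a|^2$ be the Poisson kernel. Differentiating the argument of $1+ig$ gives
$$\frac{g'}{1+g^2}=\frac12\sum_j\frac{1-|z_j|^2}{|e^{i\theta}-z_j|^2},\qquad\text{so}\qquad\frac{|g'|}{1+g^2}\le\frac12\sum_j\Pi_{a_j}.$$

Put $h=\log|1+ig|=\text{const}+\sum_j\log|1-\bar a_je^{i\theta}|$. Let $|D|$ multiply the $k$-th Fourier coefficient by $|k|$. Expanding the logarithm shows that $|D|\log|1-\bar ae^{i\theta}|=(1-\Pi_a)/2$. Hence
$$\frac12\sum_j\Pi_{a_j}=N-|D|h,$$
and it remains to prove $\int_A|D|h\ge0$.

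For $\rho<1$, the Poisson average $\Pi_\rho*\mathbf 1_A$ takes values in $[0,1]$ and has integral $|A|$. Since $A$ is a superlevel set of $h$,
$$\int_A\Pi_\rho*h=\int h\,(\Pi_\rho*\mathbf 1_A)\le\int_Ah .$$
The function $h$ is smooth, so $(h-\Pi_\rho*h)/(1-\rho)\to|D|h$ uniformly as $\rho\uparrow1$. This proves (5).

Now take independent $w,\xi\sim\gamma$ and apply (5) to $g(\theta)=P(w\cos\theta+\xi\sin\theta)$. At each $\theta$, the point and its derivative in $\theta$ are independent standard Gaussians. Take expectations and use $\mathbb E_\xi|\nabla P\cdot\xi|=\sqrt{2/\pi}\,\|\nabla P\|$. ∎

### Proof of Lemma 4.3

With $w,\xi$ as above, let $g(\theta)=f(w\cos\theta+\xi\sin\theta)$ and $S=\max_\theta\|g(\theta)\|$. Bernstein's inequality, applied to each projection of $g$, gives $\|g'\|\le NS$.

If $S>2M$, then $\|g\|>M$ on an arc of length $1/N$. By Fubini's theorem and Markov's inequality,
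$$\mathbb P(S>2M)\le2\pi N\,\gamma(\|f\|>M).$$

Suppose that $\|\nabla f(w)\|>2NM/z$, and let $e$ be a top right singular vector. Whenever $|\xi\cdot e|\ge z$, we have $\|g'(0)\|>2NM$ and so $S>2M$. For $z\ge2$ this event has conditional probability at least $e^{-z^2}$. Combining the two estimates proves the lemma. ∎

### Proof of Theorem 4.4

The hypothesis reads $q\ge C_*(1+\Lambda)^2L$, where $C_*$ is chosen large at the end. In particular we may assume $K\ge m^{15}$.

*Step 1: the neurons are a fair sample, although they determine the field.*

Fix $t_0\le T$ and consider complex weights with $\max_k\|u_k-u_k(t_0)\|\le c$. There $|\operatorname{Im}F_U(x_i)|<1$, and the right side of (1) is holomorphic with rows of norm at most $C$. By Picard's theorem, each $r_i$ extends holomorphically, with $|r_i|\le1$, to the disc of radius $c_1$ about $t_0$. Here $c_1$ depends only on $\alpha$ and $\beta$. Let $\mathcal R$ be the deterministic class of all paths $r:[0,T]\to[-1,1]^m$ with this property.

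Each $r\in\mathcal R$ defines a field $b_t$, a flow $X_t$, and two functions of the starting point:
$$g_{r,t}(w)=\sigma_t(X_t(w))\qquad\text{or}\qquad g_{r,t}(w)=\|\nabla b_t(X_t(w))\|.$$
The functions $\psi(s)$, $s\psi(s)$ and $\psi'(s)$ are bounded and Lipschitz. So, uniformly in $w$, each $g_{r,t}(w)$ is bounded by $C$ and is $C$-Lipschitz in $t$. By Grönwall's inequality it is also $e^{CT}$-Lipschitz in $r$, for the supremum norm.

To specify $r$ to precision $e^{-CT}/(16m)$, cut $[0,T]$ into $O(T)$ intervals of length at most $c_1$. On each interval, each coordinate needs $O(T+L)$ Taylor coefficients with $O(T+L)$ bits each. The functions $g_{r,t}$ therefore have a uniform $1/(4m)$-net of size $e^{Cm^4}$.

Let $\hat\gamma$ be the empirical law of the initial neurons. Apply Hoeffding's inequality to the superlevel sets of the net, at levels in $\mathbb Z/(4m)$. With probability at least $1-1/m$, for all $g=g_{r,t}$ and all $\lambda$,
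$$\gamma(g>\lambda+\tfrac1m)\le\hat\gamma(g>\lambda)+K^{-1/3},\qquad\hat\gamma(g>\lambda+\tfrac1m)\le\gamma(g>\lambda)+K^{-1/3}.\tag{6}$$
We work on this event and take $r$ to be the actual residual path. The rest of the proof is deterministic.

*Step 2: almost all test neurons are slow.*

Let $M_t=\bar\sigma_t+C_1/m$, and define
$$G=\Big\{w:\ \max_i|w\cdot x_i|\le\sqrt q,\quad \sigma_t(X_t(w))\le M_t\ \text{ for all }t\le T\Big\},\qquad G_t=X_t(G).$$
Apply (6) with $\lambda=\bar\sigma_t$ at times spaced $1/m$ apart, and interpolate using the Lipschitz bound. For a suitable $C_1\ge1$,
$$\gamma(G^c)\le2mK^{-1/2}+2m^2K^{-1/3}\le K^{-1/4}.$$
Also $\int_0^TM_t\,dt\le\Lambda+C_1\le\sqrt q$. Hence $|u\cdot x_i|\le2\sqrt q$ for all $u\in G_t$ and all $i$.

*Step 3: a polynomial description of the slow region.*

Consider the Bernstein ellipse of $I=[-8\sqrt q,8\sqrt q]$ with parameter $e^{\sqrt{L/q}}$. On it $|\operatorname{Im}s|\le10\sqrt L$, so $|\psi|\le m^C$. The $j$-th Chebyshev coefficient of $\psi$ on $I$ is therefore at most $2m^Ce^{-j\sqrt{L/q}}$ (Trefethen, 2013, Theorem 8.1). The $j$-th Chebyshev polynomial has derivative at most $j^2$. Truncation thus gives a polynomial $p$ of degree $N\le C\sqrt{qL}$ with
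$$|p-\psi|\le m^{-2}\quad\text{and}\quad|p'-\psi'|\le m^{-2}\qquad\text{on }I.$$

Let $\hat b_t$ be $b_t$ with $\psi$ replaced by $p$. Wherever every $u\cdot x_i$ lies in $I$, each of $\|\hat b_t-b_t\|$, $|u\cdot(\hat b_t-b_t)|$ and $\|\nabla\hat b_t-\nabla b_t\|$ is at most $1/m\le M_t$. With $J=\lceil L\rceil+1$, set
$$P_t(u)=\frac{\|\hat b_t(u)\|^2}{16M_t^2}+\frac{(u\cdot\hat b_t(u))^2}{16L^2M_t^2}+\sum_{i=1}^m\Big(\frac{u\cdot x_i}{4\sqrt q}\Big)^{2J}.$$
This non-negative polynomial has degree at most $C\sqrt{qL}$. On $G_t$, each of its three terms is at most $1/4$. On $\{P_t\le2\}$, every $u\cdot x_i$ lies in $I$, and so
$$\|b_t\|\le7M_t,\qquad|u\cdot b_t|\le7LM_t.\tag{7}$$

*Step 4: gaps grow slowly.*

Let $h(t)=\gamma(G_t^c)$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Put $\tilde b=\chi(P_t)\,b_t$.

The field $\tilde b$ is a smooth, compactly supported function of the projection of $u$ onto the span of the data. Hence $\int\operatorname{div}_\gamma\tilde b\,d\gamma=0$. It also equals $b_t$ on a neighbourhood of $G_t$. Differentiating Liouville's formula gives
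$$h'(t)=-\int_{G_t}\operatorname{div}_\gamma b_t\,d\gamma=\int_{G_t^c}\Big(\chi(P_t)\operatorname{div}_\gamma b_t+\chi'(P_t)\,\nabla P_t\cdot b_t\Big)d\gamma .$$

By (4) and (7), the first term contributes at most $CLM_th(t)$. Since $\{P_t>1\}\subset G_t^c$, Lemma 4.2 bounds the second by
$$14M_t\int_{\{1<P_t<2\}}\|\nabla P_t\|\,d\gamma\le C\sqrt{qL}\,M_t\,h(t).$$
Thus $h'\le C\sqrt{qL}\,M_th$. For $C_*$ large enough,
$$h(t)\le K^{-1/4}\exp\!\big(C(1+\Lambda)\sqrt{qL}\big)\le K^{-1/5}.$$

*Step 5: curvature.*

On $G_t$ we have $\|\hat b_t\|\le2M_t$, so $\gamma(\|\hat b_t\|>2M_t)\le K^{-1/5}$. Lemma 4.3 with $z=\sqrt q/4$ gives
$$\gamma\big(\|\nabla\hat b_t\|>16NM_t/\sqrt q\big)\le2\pi NK^{1/16-1/5}\le K^{-1/8}.$$
Since $N/\sqrt q\le C\sqrt L$, there is a constant $C_2$ for which
$$B_t=\{u\in G_t:\|\nabla b_t(u)\|>C_2\sqrt L\,M_t\}$$
has Gaussian measure at most $K^{-1/8}$.

Along trajectories that start in $G$, the squared norm changes by at most $2L(\Lambda+C_1)$. Proposition 4.1 therefore gives
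$$\gamma(X_t^{-1}(B_t))\le e^{C(1+\Lambda)L}K^{-1/8}\le K^{-1/9}.$$
Add $G^c$ and apply the second half of (6). At each time, at most a fraction $3K^{-1/9}$ of the neurons have $\|\nabla b_t(u_k(t))\|>C_2\sqrt LM_t+1/m$.

Finally, take a union over times spaced $1/m$ apart and interpolate. The excluded fraction is at most $6m^2K^{-1/9}\le m^{-10}$. ∎

### Proof of Theorem 3.3

Call a neuron *good* if it satisfies the bound of Theorem 4.4, and write $\lambda_t$ for that bound. Define the prefix field with the residuals of the *full* run,
$$b^n_t(u)=-\frac1n\sum_{i\le n}r_i(t)\,\psi(u\cdot x_i)\,x_i .$$

*Sampling.* The flow (1) is symmetric in the examples and in the neurons. Given the unordered examples and initial neurons, the two prefixes are uniformly random subsets.

Apply (2) for every $i$ and $k$, at times spaced $1/m$ apart, using the Frobenius norm for matrices. Then interpolate in time. Put $\varepsilon_1=C\sqrt q\,\varepsilon$. With probability at least $1-1/m$, the quantities
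$$\|(b^n_t-b_t)(u_k)\|,\qquad\|\nabla(b^n_t-b_t)(u_k)\|,\qquad\Big|\frac{\alpha}{K'}\sum_{j\le K'}\operatorname{erf}(\beta u_j\cdot x_i)-F_U(x_i)\Big|\tag{8}$$
are at most $\varepsilon_1$ for all $i$, $k$ and $t\le T$.

By Markov's inequality, with probability at least $1-1/m$, at most a fraction $m^{-9}$ of the first $K'$ neurons are not good. The hypothesis on $\varepsilon$ gives $\varepsilon_1\le1/T$.

*The error equation.* Let $\bar w_k(t)=u_k(0)+\int_0^tH_k(W)\,ds$, so that $\|\bar w_k-w_k\|\le\zeta$. The map $H$ is $C$-Lipschitz for the largest row norm, so $\dot{\bar w}_k=H_k(\bar W)+O(\zeta)$. Put
$$\Delta_k=\bar w_k-u_k,\qquad D=\operatorname{dist}(U,\bar W),\qquad\delta_i=\ell'(F_{\bar W}(x_i),y_i)-r_i,\qquad R^2=\frac1n\sum_{i\le n}\delta_i^2 .$$
Then
$$\dot\Delta_k=\big[b_t^n(\bar w_k)-b_t(u_k)\big]-\frac1n\sum_{i\le n}\delta_i\,\psi(\bar w_k\cdot x_i)\,x_i+O(\zeta).\tag{9}$$

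We argue up to the first time at which a good neuron has $\|\Delta_k\|=1/T$.

For a good neuron, Taylor's theorem and (8) bound the bracket by $\varepsilon_1+(\lambda_t+C/T)\|\Delta_k\|$. For any other neuron, the bracket is at most $C$ and $\|\Delta_k\|\le CT$. Their brackets contribute at most $CTm^{-9}\le\varepsilon_1^2$ to $\frac{d}{dt}D^2$. Also $D^2\le T^{-2}+CT^2m^{-9}\le2T^{-2}$.

*Convexity of the loss.* Taylor's theorem and (8) give
$$\frac\alpha{K'}\sum_{k\le K'}\psi(\bar w_k\cdot x_i)\,\Delta_k\cdot x_i=F_{\bar W}(x_i)-F_U(x_i)+O(D^2+\varepsilon_1).$$
Since $0\le\ell''\le1$, we have $\delta_i\,(F_{\bar W}(x_i)-F_U(x_i))\ge\delta_i^2$. The middle term of (9) therefore contributes to $\frac12\frac d{dt}D^2$ at most
$$-\frac{R^2}{\alpha}+CR(D^2+\varepsilon_1)\le-\frac{R^2}{2\alpha}+CD^4+C\varepsilon_1^2 .$$

*Conclusion.* Collect the terms, using $D^2\le2T^{-2}$ and $2\varepsilon_1D\le D^2/T+T\varepsilon_1^2$. This gives
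$$\frac d{dt}D^2+\frac{R^2}\alpha\le2\Big(\lambda_t+\frac CT\Big)D^2+CT\varepsilon_1^2 .$$
Let $\Gamma_0=\exp\int_0^T(\lambda_t+C/T)\,dt\le e^{C(1+\Lambda)\sqrt L}$. Grönwall's inequality yields
$$D(t)^2+\frac1\alpha\int_0^tR^2\,ds\le C\,\Gamma_0^2T^2\varepsilon_1^2.\tag{10}$$

For a good neuron, (9) also gives $\frac d{dt}\|\Delta_k\|\le(\lambda_t+C/T)\|\Delta_k\|+C\varepsilon_1+CR$. By (10) and Cauchy–Schwarz,
$$\|\Delta_k\|\le C\,\Gamma_0^2T^{3/2}\varepsilon_1 .$$
Since $\sqrt q\le L^{3/2}$, a large enough constant in $\Gamma$ makes this at most $\frac12\Gamma T^{3/2}\varepsilon\le1/(2T)$. The stopping time is therefore never reached. Finally $\operatorname{dist}(U,W)\le D+\zeta\le\Gamma T\varepsilon$. ∎

### Accuracy of SGD

With independent minibatches, the error in Definition 3.2 at multiples of $\eta$ is a martingale. It has at most $BT/\eta$ increments, each of norm at most $C\eta/B$. Between steps the error changes by at most $C\eta$. Theorem 2.1 and a union bound over neurons give (3).

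A complete pass lasts $\tau=\eta n/B$, during which each neuron moves by $O(\tau)$. With the weights frozen, its updates would sum to exactly $\tau H$. Each pass therefore adds $O(\tau^2)$ to the error, and an unfinished pass adds $O(\tau)$. The total is $O(T\tau)$. ∎

### Proof of Theorem 5.1

Under the linear loss the field is $b(u)=\frac1m\sum_iy_i\psi(u\cdot x_i)x_i$, and the neurons do not interact.

*An oscillating profile.* Let $\theta=\min\{1/100,\,1/(2\beta^2)\}$ and choose an odd $N\in[\theta L/2,\theta L]$. Put
$$\omega=\beta\sqrt{2N}\le\sqrt L,\qquad\mu=m^{-3\theta},\qquad\iota=1/(10L).$$
The Chebyshev polynomial $\mathcal T_N(z)=\sum_{j=1}^Nt_jz^j$ has $\sum_j|t_j|\le3^N$. With $\kappa_j=\beta^2j/N$, define
$$\Psi(s)=\mathcal T_N\big(e^{-\beta^2s^2/N}\big)=\sum_jt_je^{-\kappa_js^2}.$$

Let $\vartheta$ be the odd analytic function with $\cos\vartheta(z)=e^{-z^2/2}$ and $\vartheta(z)=z+O(z^3)$. It satisfies $\vartheta'(z)=|z|/\sqrt{e^{z^2}-1}\le1$, and $\Psi(s)=\cos(N\vartheta(\omega s/N))$. Hence
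$$|\Psi|\le1,\qquad|\Psi'|\le\omega,\qquad\Psi(p/\omega)=\cos p+O(N^{-2})\ \text{ in }C^1([-6,6]).$$
Since $|\mathcal T_N(z)|\le N|z|$ on $[-1,1]$, we also have $|s\Psi(s)|\le C\sqrt{N\log N}$.

*The data.* Take the three vectors $z=e_1/\sqrt2$ and $z=(e_1\pm e_2)/\sqrt2$, with respective weights $c_z=1+\iota$ and $c_z=-1/2$. For each pair $(z,j)$, choose $a>0$ and $\nu\ge0$ with
$$a^2\|z\|^2+\nu^2=1,\qquad\frac{\beta^2a^2}{1+2\beta^2\nu^2}=\kappa_j .$$
These exist by continuity, and $a\ge N^{-1/2}$.

The pair $(z,j)$ contributes $m'=\lfloor m/(6N)\rfloor$ examples $x_i=az+\nu e_{i+2}$, each with its own padding coordinate. Their common label $y$ is defined by
$$\frac{m'}m\cdot y\,a\cdot\frac{2\beta}{\sqrt{\pi(1+2\beta^2\nu^2)}}=\mu c_zt_j .$$
Thus $|y|\le C\mu N^{3/2}3^N\le m^{-\theta}$.

The remaining $m/2+O(N)$ examples are *coins*. They have $x=e_2$ and labels $\pm1$ that sum to $\sqrt m/100+O(1)$. The sum of the coin labels in the prefix is asymptotically normal, with mean $0.006\sqrt m$ and variance $0.12m$. It lies in $[-10\sqrt m,-\sqrt m/100]$ with probability at least $0.45$, and we work on this event. Every other event below has probability $1-o(1)$.

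*The effective field.* Averaged over Gaussian padding coordinates, the examples other than coins produce the field
$$\bar b(u)=\mu\sum_zc_z\Psi(z\cdot u)\,z$$
in the plane of $e_1$ and $e_2$. Their contribution to $u\cdot b(u)$ averages to
$$\frac{\mu}{1+2\beta^2}\sum_zc_z\big(s\Psi(s)-\|z\|^2\Psi'(s)\big)\Big|_{s=z\cdot u}=o(\mu L).$$
Both formulas follow from
$$\mathbb E\,\psi(as+\nu Z)=\frac{2\beta\, e^{-\kappa_js^2}}{\sqrt{\pi(1+2\beta^2\nu^2)}},\qquad Z\sim N(0,1).$$
The second also uses $s\psi(s)=-\psi'(s)/(2\beta^2)$ and $(1+2\beta^2\nu^2)(1+2\kappa_j\|z\|^2)=1+2\beta^2$.

We claim that in both runs, for every neuron and up to time $m^{4\theta}$, the true values differ from these averages by $o(m^{-1/2})$. With the padding coordinates at their initial values, Hoeffding's inequality and (2) give an error $O(m^{-1/2-\theta}L^{3/2})$. This is uniform over the neurons and over a $1/m$-net of planar positions of norm at most $m$. Each padding coordinate moves by only $O(m^{4\theta-1})$, which proves the claim.

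The velocity along the padding directions also has norm $o(m^{-1/2})$. Therefore $\bar\sigma_t\le3\mu$.

Rescale to $p=\omega\,(u\cdot e_1,u\cdot e_2)/\sqrt2$ and $\tau=\omega\mu t/2$. At rescaled time $\tau$,
$$\Lambda\le6\tau/\omega .\tag{11}$$
Put $\delta=m^{-1/2}/\mu$. On $[-2,2]\times[-4,4]$,
$$\frac{dp}{d\tau}=f(p)+\big(o(\delta),\ \pm\Theta(\delta)\big),$$
where the coins give the plus sign in the full run and the minus sign in the prefix run. The field satisfies
$$f(p)=\big(\cos p_1\,(\iota+1-\cos p_2),\ \sin p_1\sin p_2\big)+O(N^{-2})\quad\text{in }C^1 .$$
By symmetry $f_2(p_1,0)=0$ exactly, so the error in $f_2$ is $O(N^{-2}|p_2|)$. Note that $N^{-2}=o(\iota)$, and that the initial density of $p$ on this rectangle is at least $c/\omega^2$.

*Part (a).* Stop at $\tau_0=\omega\Lambda_0/6\le L/6$. Then $T\le m^{4\theta}$, and (11) gives $\Lambda\le\Lambda_0$.

Fix a square about $(\pi/2,0)$, of small constant half-side $\rho$, on which $\nabla f$ is entrywise within $1/20$ of $\operatorname{diag}(0,1)$. Consider the neurons that start with
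$$|p_1-\pi/2|\le\rho/2,\qquad|p_2|\le\rho\, e^{-1.1\tau_0}/2 .$$
Since $K\ge m$, they form a fraction at least $ce^{-1.1\tau_0}/\omega^2$ of the network. They stay in the square in both runs. Indeed, the velocity points inwards on the sides $p_1=\pi/2\pm\rho$, and $|p_2|\le e^{1.05\tau}(|p_2(0)|+C\delta)<\rho$.

Let $(\Delta_1,\Delta_2)$ be the position of such a neuron in the full run minus its position in the prefix run. Put $Y=\Delta_2-|\Delta_1|$. Then $Y(0)=0$, and $dY/d\tau\ge0.9Y+c\delta$ whenever $Y\ge0$. So $Y(\tau_0)\ge c\delta e^{0.9\tau_0}$, and
$$\operatorname{dist}(U(T),W(T))\ge c\,\delta\,\omega^{-2}e^{0.35\tau_0}.$$
Now $T/\sqrt m=2\tau_0\delta/\omega$ and $\tau_0\ge c\Lambda_0\sqrt L$. Part (a) follows for large $m$.

*Part (b).* Stop at $\tau_0=32L$. Then $T\le m^{4\theta}$, and (11) gives $\Lambda\le C\sqrt L$. Consider the neurons that start with $p_1\in[-1,-0.9]$ and $|p_2|\le\sqrt\iota$. They form a fraction at least $cL^{-3/2}$, and each passes through three phases.

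1. While $p_1\le-1/2$, we have $|p_2|\le\sqrt\iota$ and $dp_1/d\tau\le2\iota$. This phase therefore lasts at least $2L$. Meanwhile $dp_2/d\tau=-\varkappa(\tau)p_2\pm\Theta(\delta)$ with $\varkappa\ge0.4$. Within time $2.5\log(C/\delta)<2L$, the coordinate $p_2$ takes the sign of the forcing. It keeps that sign afterwards, because $f_2(p_1,0)=0$.

2. While $p_1\le1/2$, we have $dp_1/d\tau\ge\iota/2$, so $p_1$ reaches $1/2$ by time $30L$. It does so before $|p_2|$ reaches $3$, since $dp_1/d\tau\ge0.4$ and $|dp_2/d\tau|\le0.5$ when $|p_1|\le1/2$ and $1\le|p_2|\le3$.

3. The rectangle $[1/2,2]\times[-4,4]$ is invariant. In it, $d|p_2|/d\tau\ge0.4|p_2|+c\delta$ whenever $|p_2|\le1$. Within a further time $2L$ we have $|p_2|\ge1$, and this persists.

At time $\tau_0$, each such neuron has $p_2\ge1$ in the full run and $p_2\le-1$ in the prefix run. Therefore
$$\operatorname{dist}(U(T),W(T))\ge cL^{-3/4}/\omega\ge L^{-2}.\qquad∎$$
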